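# One-Sided Growth: A Short Proof of ChangeDAR's Factor-2 Guarantee for Localized Change Scoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given sensors on a graph, why is the change region reported by ChangeDAR within a factor 2 of optimal for its scoring objective? And how much machinery does it take to find such a region in near-linear time? Hooi et al. answer by citing a solver for prize-collecting Steiner tree (PCST), which rests on a primal-dual analysis and on dynamic edge splitting. We replace that citation by two short lemmas.

The paper offers: **1) Proof:** a self-contained proof of the factor 2 for unrooted PCST with nonnegative profits and costs. It uses one induction and one charging argument, and also covers the classical Goemans–Williamson scheme. **2) Scalability:** the proof permits a one-sided merging rule that needs no edge splitting. On N nodes and M edges it takes O((N+M) log N) unit-cost operations. **3) Detection:** for ChangeDAR's second guarantee, with nonnegative scores and window size w, replacing its random labels by residue classes reduces the proof to averaging. The expected ratio of this modified algorithm is at least 1/(2w+1), in place of 1/(4w+1).

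**KEYWORDS:** Change Detection, Prize-Collecting Steiner Tree, Approximation, Simple Proofs

## 1 INTRODUCTION

What does a reader have to check in order to trust a localized change detector? ChangeDAR, due to Hooi et al. [14], has two stages. The scoring stage proposes a connected region at each time tick, and the detection stage selects proposals that do not conflict. Each has an approximation guarantee (Theorems 5.2 and 6.2 of [14]).

Almost all the difficulty lies in the **scoring** guarantee, whose proof in [14] is a reference to the fast PCST solver of Hegde, Indyk and Schmidt [12]. Such solvers grow clusters that pay for edges out of their profits. Their analysis has two parts. One bounds the cost of a pruned tree by counting degrees in its contractions. The other shows how to detect quickly when two clusters, each of which may stop and restart many times, have jointly paid for an edge.

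**Informal Problem 1 (Short Proof).**

- ***Given*** a graph with nonnegative node profits and edge costs,
- ***Prove*** from first principles that a 2-approximate prize-collecting tree can be found in near-linear time.

We extract a single number τ from the growth process. Writing π for profit and c for cost, we show that the output tree T and every connected subgraph S satisfy

$$\pi(S)-c(S)\;\le\;\tau\;\le\;\pi(T)-\tfrac12c(T). \tag{1}$$

The factor 2 follows in one line. About edges, the right inequality needs only that the two ends of a chosen edge have *together* paid at least its cost. The left inequality needs only that neither end pays more than the cost *alone*. We may therefore wait until one end has paid in full, and never track joint payments.

The paper contributes the following.

1. **Proof:** Lemmas 2 and 3 establish (1) for nonnegative profits and costs. This gives the scoring guarantee at full strength (Theorem 5.2), including for the classical scheme (Theorem 5.3).
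2. **Scalability:** the one-sided rule takes O((N+M) log N) unit-cost operations, whatever the precision of the input (Theorem 5.1).
3. **Detection:** for nonnegative scores, a modified detection stage has stronger guarantees that follow from averaging (Theorems 6.2 and 6.3). For the unmodified stage, the argument in [14] is already very short. We include it and do not claim to simplify it.

## 2 RELATED WORK

**Analyses of Cluster Growth.** Cluster growth comes from Agrawal, Klein and Ravi [1] and Goemans and Williamson [9]. Johnson, Minkoff and Phillips [15] gave the unrooted version needed here. The closest earlier proof is that of Feofiloff, Fernandes, Ferreira and de Pina [8], who establish inequality (7) below for that version. They use a laminar family of dual variables, eight invariants and a degree-counting lemma. Degree counting remains the method in recent work [3]. Gutner [10] gives an elementary treatment of PCST by local ratio. Ratios below 2 are known through more elaborate algorithms [2, 5].

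Our Lemma 2 replaces the degree count. Bounding each cluster's tree inductively is in the spirit of [1], and distinguished nodes chosen after the growth appear in [5]. Lemma 3 orients the comparison tree toward a root, which is the idea behind the bidirected cut relaxation [6, 18].

**Fast Implementations.** Cole et al. [7] introduced dynamic edge splitting, with a small loss in the ratio. Hegde, Indyk and Schmidt [11, 12] recover the factor 2, with a running time that depends on the input precision. Our use of heaps follows the optimum-branching algorithm of Tarjan [16]. Our tree extraction is the classical pruning, written as a recursion. We are not aware of an earlier use of invariant (6) or of the one-sided rule for PCST.

**Independent Sets.** The random-label argument of [14] is the usual proof of the Caro–Wei bound [4]. Choosing among residue classes is the shifting technique of Hochbaum and Maass [13], which Section 6 simply applies.

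**Table 1: PCST by cluster growth, on N nodes and M edges with d-bit inputs.**

| | Ratio | Time | Needs edge splitting |
|---|---|---|---|
| [15], analyzed in [8] | 2 | O(N² log N) | no |
| [7], for constant κ | 2 + 1/N^κ | O(κ(N+M) log² N) | yes |
| [11, 12] | 2 | O(dM log N) | yes |
| **This paper** | 2 | O((N+M) log N) | no |

## 3 BACKGROUND

### 3.1 Prize-Collecting Steiner Tree (PCST)

Let H = (U, E) be a simple graph, not necessarily connected, with N ≥ 2 nodes and M edges. Nodes have profits π(v) ≥ 0 and edges have costs c(uv) ≥ 0. For a subgraph S, let π(S) and c(S) be its total profit and cost. PCST asks for a connected S minimizing

$$f'(S)=c(S)+\pi(U\setminus S). \tag{2}$$

### 3.2 Data Structures

The approximation proofs use no outside result. For the running time, arithmetic operations and comparisons have unit cost, and we use two textbook facts [17, Chapters 2–3]. On K items:

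- Leftist heaps support insertion, deletion, finding the minimum, melding two heaps, and adding a constant to all keys of a heap, each in O(log K) time.
- Disjoint sets support union and find in O(log K) time.

## 4 PROBLEM

### 4.1 Problem Setting

The input is a graph G with n nodes and m edges, a stream of sensor values, and an integer window size w ≥ 1. At tick t, the scoring stage solves a PCST instance and reports a region with a score s(t). The detection stage seeks a conflict-free set of ticks with large total score g. Hooi et al. state two guarantees.

**Scoring ([14, Theorem 5.2]).** The region returned has f′ at most twice the minimum.

**Detection ([14, Theorem 6.2]).** The set returned has expected score at least 1/(4w+1) times the maximum.

**Table 2: Notation for the growth process.**

| Symbol | Meaning |
|---|---|
| θ | Clock of the process (unrelated to the tick t) |
| a(v) | Age of v: the time it has spent in live clusters |
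| b(C) | Remaining budget of cluster C |
| L | Last live cluster |
| τ | Final value of θ + b(L) |
| W(T) | 2π(T) − c(T) |

## 5 CHANGE SCORING

### 5.1 Optimization Objective

ChangeDAR takes H to be the node–edge incidence graph of G, so N = n+m and M ≤ 2m. All edges of H have the same positive cost. A node of H with no sensor has nonnegative profit by definition. For a node with a sensor, the profit defined in [14] equals

$$\frac{Q-Q_{\rm left}-Q_{\rm right}}{2\sigma^2}.$$

Here σ² is the noise variance, and Q is the least-squares error of one model fitted to the window around t. The terms Q_left and Q_right are the errors of separate fits before t and from t on.

**Lemma 1.** *All profits are nonnegative.*

*Proof.* The fit to the whole window is a candidate fit on each part, so Q_left + Q_right ≤ Q. □

The objective in the scoring guarantee is (2) on this instance. From now on H is an arbitrary instance as in Section 3.1.

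### 5.2 Optimization Approach

**Growth.** We maintain a partition of U into *clusters*, each *live* or *dead*. Initially θ = 0, all ages are 0, and each node v is a live cluster with budget π(v). While at least two clusters are live, any of the following steps may be taken.

- **Wait.** For some ε ≥ 0, add ε to θ and to the age of each node in a live cluster, and subtract ε from each live budget. Afterwards all budgets must be nonnegative, and every edge uv between different clusters must satisfy
$$\max\{a(u),a(v)\}\le c(uv). \tag{3}$$
- **Retire.** Declare a live cluster with budget 0 dead.
- **Merge.** Take an edge uv, with u in a live cluster A and v in another cluster B, such that
$$a(u)+a(v)\ge c(uv). \tag{4}$$
Replace A and B by a new live cluster A ∪ B with budget b(A) + b(B).

A *run* is a finite sequence of steps that ends with exactly one live cluster L. Put τ = θ + b(L) at the end of the run. Note that dead clusters have budget 0.

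**Extraction.** Let C be a cluster and R a list of nodes of C, with repetitions allowed and counted. We define a tree Tree(C, R) that lies in C and contains R. If C is a single node, the tree is that node. Otherwise C was formed from A and B through uv. Split R into its parts R_A and R_B in A and B, and set

$$\mathrm{Tree}(C,R)=\begin{cases}\mathrm{Tree}(A,R)&\text{if $B$ was dead and $R_B$ is empty,}\\[2pt] \mathrm{Tree}(A,R_A{+}u)\cup\{uv\}\cup\mathrm{Tree}(B,R_B{+}v)&\text{otherwise,}\end{cases}\tag{5}$$

where + appends a node to a list. The *output* of the run is T = Tree(L, ∅).

**Lemma 2.** *The output of every run satisfies W(T) = 2π(T) − c(T) ≥ 2τ.*

*Proof.* We show by induction on the steps that, for every current cluster C and every list R of its nodes,

$$W(\mathrm{Tree}(C,R))\;\ge\;2\bigl(\theta+b(C)\bigr)-\sum_{x\in R}\bigl(\theta-a(x)\bigr)\qquad\text{if $C$ is live or }|R|\ge2. \tag{6}$$

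Initially both sides equal 2π(v) for C = {v}.

*Wait.* The left side is unchanged. If C is live, so is the right side. If C is dead, the right side changes by (2 − |R|)ε ≤ 0.

*Retire.* No quantity changes, and fewer inequalities are claimed.

*Merge.* Only C = A ∪ B is new. In the first case of (5), b(C) = b(A), so (6) is inherited from A. In the second case, (6) holds for (A, R_A+u) because A is live. It holds for (B, R_B+v) because B is live or this list has at least two entries. Adding these two inequalities and subtracting c(uv) gives

$$W(\mathrm{Tree}(C,R))\ge 2\bigl(\theta+b(C)\bigr)-\sum_{x\in R}\bigl(\theta-a(x)\bigr)+\bigl[a(u)+a(v)-c(uv)\bigr],$$

and the bracket is nonnegative by (4).

At the end of the run, take C = L and R = ∅. □

**Lemma 3.** *For every run and every connected subgraph S, π(S) − c(S) ≤ τ.*

*Proof.* The empty subgraph is covered by τ ≥ 0. Otherwise, root a spanning tree of S anywhere. Consider the total budget of the clusters that meet S. It starts at π(S), ends at most b(L), and decreases only during waits. A wait of length ε lowers it by ε for each live cluster that meets S. Charge this ε to a node of S in that cluster with least depth in the spanning tree.

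The root is charged at most θ in total. Any other node v, with parent p, is charged only while its cluster is live and does not contain p. Its total charge is thus at most its age after the last such wait, which is at most c(vp) by (3). Hence π(S) − b(L) ≤ θ + c(S). □

**The one-sided rule.** The lemmas leave us free to choose the run. Algorithm 1 merges only when a(u) = c(uv). The next event of a cluster then depends on that cluster alone.

```
Algorithm 1: One-sided growth
Input : graph H, profits π ≥ 0, costs c ≥ 0
Output: a tree T

1  make each node u a live cluster with budget π(u) and a heap
     holding one pair (u,v) per edge uv, with key c(uv) − a(u)
2  while at least two clusters are live do
3      ▷ the alarm of a live cluster C is θ + min(b(C), least key of C),
         where an empty heap has least key ∞
4      pick a live cluster A with the earliest alarm; wait until then
5      if b(A) = 0 then retire A
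6      else
7          delete a pair (u,v) of key 0 from the heap of A
8          if v lies in a cluster B ≠ A then
9              merge A and B through uv and meld their heaps
10 return Tree(L, ∅)
```

### 5.3 Theoretical Results

**Theorem 5.1.** *For nonnegative profits and costs, Algorithm 1 performs a run and computes its output with O(N+M) memory and O((N+M) log N) unit-cost operations.*

*Proof.* **Validity.** No wait passes an alarm, so budgets and keys stay nonnegative. A pair is deleted only if its ends are in one cluster or are merged at once. This gives (3), and a key of 0 gives (4). Every iteration deletes one of the 2M pairs or retires a cluster. No step increases the number of live clusters, so there are at most 2M+N iterations. Each lowers that number by at most one, so exactly one live cluster remains.

**Running time.** Ages need not be stored. During a wait, the budget and all keys of a live cluster fall equally. We therefore update them only when the cluster is next accessed, using a timestamp and one addition to its heap. Alarms do not change during waits, and we keep them in a further heap. An iteration accesses at most two clusters and costs O(log N).

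Recursion (5) only needs to know whether B contains an end of an edge already kept. Whenever an edge is kept, mark all clusters containing either end, walking up the merge history until reaching a cluster already marked. There are fewer than 2N clusters, so this costs O(N) in total.

**Memory.** We store 2M pairs and fewer than 2N clusters. □

**Theorem 5.2 (Main theorem).** *For nonnegative profits and costs, the output T of any run, and in particular of Algorithm 1, satisfies*

$$f'(T)\;\le\;c(T)+2\pi(U\setminus T)\;\le\;2f'(S) \tag{7}$$

*for every connected subgraph S.*

*Proof.* The first inequality holds because π ≥ 0. By Lemmas 2 and 3,

$$c(T)+2\pi(U\setminus T)=2\pi(U)-W(T)\le2\bigl(\pi(U)-\tau\bigr)\le2\bigl(\pi(U)-\pi(S)+c(S)\bigr)=2f'(S).\qquad\square$$

With Lemma 1, this proves the scoring guarantee, using O((n+m) log(n+m)) operations per tick for the PCST step. As in [14], the ratio concerns f′ and not the number of bits saved.

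The guarantee does not require changing the solver. The one called in [14] implements the classical unrooted scheme, specified in [8, Section 3]. In our notation, that scheme has two phases.

- It grows clusters by the three steps above. It keeps a(u) + a(v) ≤ c(uv) on edges between different clusters and merges at equality. (This sum is the dual load on uv, and a saturated cluster is one with budget 0.)
- It then prunes the tree formed by the merge edges in L. While some cluster that was ever retired has exactly one edge of the current tree leaving it, the nodes of that cluster are deleted.

The next result serves only to identify this scheme's output with ours.

**Theorem 5.3.** *The classical scheme performs a run and returns Tree(L, ∅), so its output satisfies (7).*

*Proof.* Its growth conditions imply (3) and (4). Let T = Tree(L, ∅), and let P be the pruned tree. In each call Tree(C, R) of the recursion, R lists the ends in C of the edges of T leaving C. A retired cluster is either never called, and then misses T, or is called with |R| ≥ 2. Also, descending from L always into the part A leads to a node z of T that lies in no retired cluster.

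Suppose the current tree contains T and a retired cluster Z is pruned. At most one edge of T leaves Z, hence none does. Since z ∉ Z, the tree T misses Z. By induction, T ⊆ P.

The nodes of L outside T lie in the clusters B discarded by the first case of (5). Suppose that P meets one of them, and take the one merged last. Any merge edge leaving B, other than the edge that attached B, comes from a later merge that formed a cluster containing B. That edge is not in T, so it attached a later discarded cluster, which misses P. As P is connected and contains z, exactly one edge of P leaves B. Then pruning would not have stopped. Hence P = T. □

## 6 CHANGE DETECTION

### 6.1 Optimization Objective

Two ticks conflict when they are at most 2w apart and their regions intersect. Among the ticks received so far, we seek a conflict-free set 𝒯 maximizing g(𝒯) = Σ_{t∈𝒯} s(t). Let 𝒯\* be an optimal set.

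Throughout this section the stream is independent of the algorithm's random choices, and s(t) ≥ 0. The proof in [14] also needs both conditions. A proposal with negative score can be replaced by an empty one with score 0 without changing the optimum. As in [14], the reported set may be revised when a new tick arrives.

### 6.2 Optimization Approach

The algorithm of [14] reports the candidate with the largest g among one greedy set and r ≥ 1 random sets. For each random set, ticks receive independent uniform labels, and any tick whose label beats those of all conflicting ticks is kept. A tick has at most 4w conflicts, so this happens with probability at least 1/(4w+1). The expected score is therefore at least Σ_t s(t)/(4w+1) ≥ g(𝒯\*)/(4w+1). This is the argument of [14] for its detection guarantee.

Labels and conflict tests can be dispensed with. Put q = 2w+1. Each residue class of ticks modulo q is conflict-free, because its members are more than 2w apart.

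```
Algorithm 2: Detection by residue classes
1  draw j uniformly from {0, ..., q−1}
2  track the classes j+1, ..., j+min(r,q) modulo q
3  when s(t) arrives do
4      if the class of t is tracked, add s(t) to its total
5      report a tracked class with the largest total
```

Write 𝒯_best for the reported set. Keeping the greedy set as one more candidate can only increase its score. Hooi et al. find the greedy set better in practice than their random ones, and we make no empirical claim for Algorithm 2.

### 6.3 Theoretical Results

**Theorem 6.1.** *Algorithm 2 maintains the index of the reported class with O(min(r,w)) counters and O(1) operations per tick.*

*Proof.* At most one total changes at each tick, and it does not decrease. One comparison therefore updates the maximum. □

**Theorem 6.2.** *For a fixed stream of nonnegative scores and any r ≥ 1, Algorithm 2 satisfies* 𝔼[g(𝒯_best)] ≥ g(𝒯\*)/(2w+1).

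*Proof.* The q classes partition the ticks, so their average score is Σ_t s(t)/q ≥ g(𝒯\*)/q. Class j+1 is uniformly distributed and is tracked. □

**Theorem 6.3.** *Under the same assumptions,* g(𝒯_best) ≥ g(𝒯\*)/(2w+1) *with probability at least min(1, r/(2w+1)).*

*Proof.* Some class scores at least the average, and it is tracked with this probability. □

For Algorithm 2 this also gives the high-probability bound of [14, Theorem 6.3]. That bound asks, for 0 < δ, ε < 1, for ratio (1−ε)/(4w+1) with probability 1−δ. Its hypothesis is the first inequality in

$$r\;\ge\;\frac{\ln(1/\delta)}{\ln(1+\varepsilon/(4w))}\;\ge\;\frac{4w(1-\delta)}{\varepsilon}\;\ge\;(2w+1)(1-\delta),$$

so the probability in our Theorem 6.3 is at least 1−δ.

## 7 WORKED EXAMPLE

Let H be the path p–x–y–z, with profits 1, 7, 1, 7 and all edge costs 2.

**Growth.** At θ = 1, Algorithm 1 retires {p} and {y}. At θ = 2, with one choice of tie-breaking, it merges through xp, xy and zy in that order. One live cluster remains, with budget 10, so τ = 12.

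**Extraction.** The recursion keeps zy, which puts y on the list. It therefore keeps xy, although {y} was dead. Nothing puts p on the list, so p is discarded. The output is T = x–y–z, with profit 15 and cost 4.

**Bounds.** The largest value of π(S) − c(S) is 11, so (1) reads 11 ≤ 12 ≤ 13. The run certifies that the optimum of (2) is at least π(U) − τ = 4, while f′(T) = 5.

## 8 CONCLUSION

ChangeDAR's scoring guarantee follows from bounding one number, τ, on both sides.

1. **Proof:** for nonnegative profits and costs, one induction and one charging argument give the factor 2.
2. **Scalability:** the two arguments need different conditions on edges. The room between them permits a near-linear solver without edge splitting.
3. **Detection:** for nonnegative scores, using residue classes in place of random labels gives expected ratio at least 1/(2w+1) by averaging.
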